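\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calD}{\mathcal{D}}
\DeclareMathOperator{\E}{\mathbf{E}}

\title{List-Decodable Federated Learning with a Near-Optimal Error Floor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When only a $\gamma$ fraction of the clients in federated learning is honest, a server can still output $\lfloor 1/\gamma\rfloor$ models, one of which is good. The LiD-FL algorithm of Liu et al.\ does so using loss estimates of accuracy $\eta$. Its guarantee stops at excess loss of order $(\kappa\eta+\sigma^2/\alpha)/\gamma^2$, where $\alpha$ is the strong convexity, $\kappa$ is the condition number and $\sigma^2$ is the gradient variance. With the same list size and weaker assumptions on the losses and oracles, we lower this floor to $\widetilde O(\kappa\eta/\sqrt\gamma)$. The variance enters only through a logarithm, and the dimension does not enter at all. We also improve the time scale of linear convergence from $\kappa/\gamma^2$ to $\widetilde O(\sqrt\kappa/\gamma)$ rounds. A lower bound shows that, once $\sigma$ exceeds an explicit polynomial threshold, the new floor is optimal up to logarithmic factors among protocols with polynomially many validation queries.
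\end{abstract}

\section{Introduction}

A federated learning (FL) server trains a model on data that it cannot inspect, with the help of clients that it cannot vet. Robust aggregation protects the training process when most clients are honest. If the Byzantine clients form a majority, they can imitate honest populations with different data, and no single output can be trusted. It is then natural to ask for a short list that contains one good model.

\citet{lidfl} introduced this goal to FL. In each round of their algorithm, LiD-FL, one random client proposes an update. All clients then vote, using oracles that estimate the global loss $f$ within $\eta$ with probability $p$. Let a $\gamma$ fraction of the $m$ clients be honest, let every sample loss be $\alpha$-strongly convex and $\beta$-smooth, and write $\kappa=\beta/\alpha$. For list size $q=\lfloor1/\gamma\rfloor$, their main theorem bounds the expected excess loss of the best model after $T$ rounds by
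\begin{equation}\label{eq:old}
e^{-\Omega(\gamma^2T/\kappa)}\,\Delta+O\Big(\frac{\kappa\eta+\sigma^2/\alpha}{\gamma^2}\Big),
\end{equation}
where $\Delta$ is the initial excess loss. The proof requires $\gamma p^{q+1}>1/(q+1)$ and sufficiently many clients.

The second term of \eqref{eq:old} is an \emph{error floor}: it does not decrease with $T$, and it remains even with perfect validation. The part due to $\sigma^2$ cannot be removed by larger local batches, because a client may own only one data point. Nor can the server average over clients, because most of them lie. In this paper we show that the floor can nevertheless be made almost independent of $\sigma$.

\paragraph{Main contributions.}
Table~\ref{tab:compare} compares our results with \eqref{eq:old}. Throughout, $\widetilde O$ hides logarithmic factors.

1) We give a protocol with list size $\lfloor1/\gamma\rfloor$ and floor $\widetilde O(\kappa\eta/\sqrt\gamma)$ (Theorem~\ref{thm:main}). It reaches any excess loss $\varepsilon$ above this floor in
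$\widetilde O\big(\frac{\sqrt\kappa}{\gamma}(1+\frac{\sigma^2}{\alpha\varepsilon})\big)$ rounds. It works for every $m$, every $p>1/2$, and heterogeneous training data. The main tool is a gradient estimator that takes finite differences in a nested sequence of subspaces, each spanned by untrusted messages.

2) We prove that, for $\gamma\le1/2$, $\kappa\ge12$ and large enough $\sigma$, every protocol that validates at most $N$ models has floor $\Omega(\kappa\eta/\sqrt{\gamma\log N})$ (Theorem~\ref{thm:lower}). This holds for i.i.d.\ honest data, even if the server sees all the data and outputs $N$ models. Thus the exponents of $\kappa$, $\eta$ and $\gamma$ in our floor are the right ones.

3) We extend the guarantee to non-convex losses (Corollary~\ref{cor:nonconvex}). Non-convex losses and heterogeneous data were both left open by \citet{lidfl}.

\begin{table}[ht]
\centering
\begin{tabular}{lcc}
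\toprule
 & LiD-FL & This paper\\
\midrule
Error floor & $O\big((\kappa\eta+\sigma^2/\alpha)/\gamma^2\big)$ & $\widetilde O(\kappa\eta/\sqrt\gamma)$\\
Rounds to reach the order of the LiD-FL floor & $\widetilde O(\kappa/\gamma^2)$ & $\widetilde O(\sqrt\kappa/\gamma)$\\
Oracle confidence & $\gamma p^{q+1}>1/(q+1)$ & $p>1/2$\\
Number of clients & sufficiently large & arbitrary\\
List size & $\lfloor1/\gamma\rfloor$ & $\lfloor1/\gamma\rfloor$\\
\bottomrule
\end{tabular}
\caption{Guarantees for smooth and strongly convex losses.}\label{tab:compare}
\end{table}

\paragraph{Related work.}
Without validation, heterogeneous data force an error floor proportional to the dissimilarity of the honest gradients, even under an honest majority \citep{karimireddy,shi}. Several methods tolerate a Byzantine majority by keeping trusted data on the server \citep{zeno,fltrust,bant}. Among these, AutoBant \citep{bant} chooses aggregation weights by minimizing a trusted loss, and its bound keeps an additive heterogeneity term. In our setting the server has no data and trusts no particular client.

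List-decodable learning originates with \citet{balcan}. \citet{csv} treat stochastic convex optimization, with an error that grows polynomially with the spread of the honest gradients. The idea of using untrusted samples only to locate a small subspace appears there and in \citet{pca}. \citet{semiverified} estimate the gradient inside such a subspace from trusted gradients. Our estimator starts from the same idea, but it has only loss values with adversarial errors. Splitting a population into several candidate groups is familiar from the multifilter of \citet{dks}, and our random cuts adapt the exponential radii of \citet{bartal}.

For optimization from erroneous function values alone, the accuracy attainable with polynomially many queries degrades polynomially with the dimension \citep{singer,risteski}. Our lower bound follows the hidden-direction approach of \citet{risteski}. The additional task is to hide the direction from a server that knows every sample loss. Finite differences along random orthonormal directions are studied by \citet{kozak} and \citet{feng}, and our recursive correction of their bias is in the spirit of multilevel Monte Carlo \citep{giles}. We also use the confidence boosting of \citet{ny} and the analysis of inexact acceleration by \citet{schmidt}.

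\paragraph{Outline.}
Section~\ref{sec:pre} fixes the model and Section~\ref{sec:alg} describes the protocol. Section~\ref{sec:anal} proves the convergence theorem, Section~\ref{sec:lower} proves the lower bound, and Section~\ref{sec:concl} lists what remains open.

\section{Preliminaries}\label{sec:pre}

\subsection{Problem Setup}
There are $m$ clients, and a fixed unknown set $\calH\subseteq[m]$ of at least $\gamma m$ of them is honest. Client $j\in\calH$ holds samples indexed by a nonempty set $D_j$, and sample $i$ has loss $f_i:\bbR^d\to\bbR$. An \emph{honest sample} is obtained by drawing $j\in\calH$ and then $i\in D_j$ uniformly. Writing $\E_i$ for the expectation over an honest sample, the global loss is
\[
f(w)=\E_i f_i(w)=\frac1{|\calH|}\sum_{j\in\calH}\frac1{|D_j|}\sum_{i\in D_j}f_i(w).
\]
Norms are Euclidean for vectors and spectral for matrices. We use three assumptions.
\begin{itemize}
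\item[(A1)] Each honest sample loss $f_i$ is $\beta$-smooth, that is, $\nabla f_i$ is $\beta$-Lipschitz.
\item[(A2)] $\E_i\|\nabla f_i(w)-\nabla f(w)\|^2\le\sigma^2$ for all $w$.
\item[(A3)] The global loss $f$ is $\alpha$-strongly convex, with minimizer $w^*$.
\end{itemize}
The analysis of \citet{lidfl} uses all three. They further assume that the data are i.i.d.\ and that every $f_i$ is strongly convex. For heterogeneous data, $\sigma^2$ covers both the local noise and the dissimilarity between clients.

\subsection{Byzantine Clients and Validation}
The clients outside $\calH$ may collude and send anything. They know all data and the whole history, but not future random choices. A missing message is read as zero. Honest clients have the validation oracle of \citet{lidfl}.

\begin{definition}
An oracle is \emph{$(\eta,p)$-accurate} if each call at a model $w$, conditionally on all that precedes it, returns a value in $[f(w)-\eta,f(w)+\eta]$ with probability at least $p$.
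\end{definition}

The oracle estimates the global loss, also when the training data are heterogeneous. Its errors within the interval may be adversarial, so repeated calls do not reduce $\eta$. We take $\eta>0$, since an exact oracle is accurate for every positive $\eta$. The server knows $\alpha,\beta,\sigma,\eta,p,\gamma$, a starting point $w_0$, and a bound $\Delta\ge f(w_0)-\inf f$. We write
\[
q=\lfloor1/\gamma\rfloor,\qquad \ell=\log_2(2/\gamma),\qquad W=32\ell\eta\ln(1+1/\gamma),\qquad \bar\eta=W+\eta\le24\ell^2\eta .
\]

\section{Multiscale List-Decodable Federated Learning}\label{sec:alg}

The protocol has two layers. The inner layer is a \emph{learner}, a program on the server that issues requests one at a time and finally outputs a model. A \emph{value request} asks for $f(w)$ at a point $w$. A \emph{sample request} names a linear map $M$ from functions to $\bbR^d$ and asks for $Mf_i$ on one sample. For example, $Mh=\nabla h(w)$ asks for a stochastic gradient.

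The outer layer answers these requests. It partitions the clients into \emph{groups} and keeps one copy of the learner for each group. A \emph{run} starts with the single group $[m]$ and repeats the following round until all copies have finished. Here $\delta$ is the allowed failure probability and $T$ is the deterministic bound on the total number of rounds given in Theorem~\ref{thm:main}.

\textbf{Step 1. Sampling}: The server draws one client uniformly from $[m]$. If the learner of its group has a pending sample request $M$, the client draws a uniform local sample $i$ and returns $Mf_i$. The pending sample requests of all other groups are answered with $0$.

\textbf{Step 2. Reporting}: In each group that began the round with a value request $w$, every member $j$ reports the median $y_j$ of $b=\lceil 2\ln(2mT/\delta)/(2p-1)^2\rceil$ oracle calls at $w$.

\textbf{Step 3. Splitting}: For each such group $A$, let $y$ be a median of its reports. If fewer than $\gamma m$ reports exceed $y+W$ and fewer than $\gamma m$ are below $y-W$, the learner receives the answer $y$. Otherwise, suppose that at least $\gamma m$ reports exceed $y+W$; the other case is symmetric. The server draws $R\in[0,W]$ with distribution function
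\[
Q(x)=\gamma\big(e^{x/(32\ell\eta)}-1\big).
\]
It cuts $A$ into the \emph{far part} $\{j\in A:y_j>y+R\}$ and the remaining \emph{near part}. Each part becomes a group with its own copy of the learner, and Step 3 is applied to each part using the same reports.

The server performs $\lceil\log_4(2/\delta)\rceil$ runs and collects all outputs as candidates. One last step shortens this collection.

\textbf{Step 4. Selection}: All clients report on all candidates as in Step 2, one candidate per round. A client \emph{approves} a candidate if its report is within $2\eta$ of its smallest report. As long as some candidate is approved by at least $\gamma m$ remaining clients, the server adds it to the output list and removes those clients.

\medskip
We now specify the learner. Algorithm~\ref{alg:est} estimates one gradient. Its \emph{$\Lambda$-fold boosted} version runs it $\Lambda$ times and returns an estimate that lies within $2\nu/3$ of more than half of the estimates, or an arbitrary one if none does. Algorithm~\ref{alg:learner} uses boosted estimates in a restarted accelerated method.

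\begin{algorithm}[ht]
\caption{Multiscale estimate of $\nabla f(x)$ with target accuracy $\nu$}\label{alg:est}
\begin{algorithmic}[1]
\STATE Let $L\ge2$ be the least integer with $2^L\ge180\sigma^2/\nu^2$. Set $M_0h=\nabla h(x)$ and $V_{-1}=\bbR^d$.
\FOR{$r=0,\dots,L$}
\STATE Set $n_r=2^{L-r}\lceil1/\gamma\rceil$ and $\rho_r=\big(2^{L-r}\bar\eta/(\beta\sqrt\gamma)\big)^{1/2}$.
\STATE Issue the sample request $M_r$ a total of $n_r$ times, and project the answers onto $V_{r-1}$. Let $V_r$ be their span, $k_r=\dim V_r$, and $P_r$ the orthogonal projection onto $V_r$.
\STATE Draw a uniformly random orthonormal basis $u_1,\dots,u_{k_r}$ of $V_r$, and define
\[
G_rh=\sum_{a=1}^{k_r}\frac{h(x+\rho_ru_a)-h(x-\rho_ru_a)}{2\rho_r}\,u_a,\qquad M_{r+1}h=P_r\nabla h(x)-G_rh .
\]
\STATE Issue value requests at the points $x\pm\rho_ru_a$. Compute $\hat g_r$ from the formula for $G_rf$, with the answers in place of the true values.
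\ENDFOR
\RETURN $\hat g=\sum_{r=0}^L(P_r-P_{r+1})\hat g_r$, where $P_{L+1}=0$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{The learner with target excess loss $\varepsilon$}\label{alg:learner}
\begin{algorithmic}[1]
\STATE Set $J=\lceil\log_2(2\Delta/\varepsilon)\rceil$, $K=\lfloor6\sqrt\kappa\rfloor$ and $\Lambda=\lceil8\ln(8KJ)\rceil$.
\FOR{$s=0,\dots,J-1$}
\STATE Set $\Delta_s=2^{-s}\Delta$, $\nu_s=\sqrt{\alpha\Delta_s}/24$ and $x_0=z_0=w_s$.
\FOR{$t=1,\dots,K$}
\STATE Let $g_t$ be the $\Lambda$-fold boosted estimate of $\nabla f(z_{t-1})$ with target accuracy $\nu_s$.
\STATE Set $x_t=z_{t-1}-g_t/\beta$ and $z_t=x_t+\frac{t-1}{t+2}(x_t-x_{t-1})$.
\ENDFOR
\STATE Set $w_{s+1}=x_K$.
\ENDFOR
\RETURN $w_J$.
\end{algorithmic}
\end{algorithm}

\paragraph{Remark I. Why several scales are used.}
The span of $n$ reported gradients passes within about $\sigma/\sqrt{\gamma n}$ of $\nabla f(x)$, since false reports only enlarge it. Finite differences of radius $\rho$ in this span have validation error $\bar\eta\sqrt n/\rho$ and curvature error about $\beta\rho$. Balancing these three terms leaves an error that grows as a power of $\sigma$. The key observation is that the curvature error $M_1f=\E_iM_1f_i$ is again a mean over honest samples. By (A1), its summands have size about $\beta\rho$, whatever $\sigma$ is. The clients can therefore confine this error to a subspace spanned by half as many messages, where a smaller radius suffices. This step needs each sample loss to be smooth, and not only $f$. It also needs the same sample to be evaluated at several points.

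\paragraph{Remark II. Cost of a round.}
As in LiD-FL, one random client per round computes at most one stochastic gradient and uploads one vector. Each client validates at most one model, where LiD-FL validates $q+1$. There are two additional costs. Clients report a real number, obtained from $b$ oracle calls, in place of a vote. Also, to answer $M_r$ for $r\ge1$, the sampled client evaluates its sample loss at the $2k_{r-1}$ points that its group has just validated. This is $O((1+\sigma^2/(\alpha\varepsilon))/\gamma)$ evaluations, which is $O(q)$ at every accuracy covered by \eqref{eq:old}. The server's running time is polynomial in $T$, $m$ and $d$.

\section{Analysis}\label{sec:anal}

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. Assume (A1)--(A3), and let the honest clients have $(\eta,p)$-accurate oracles with $p>1/2$. Let $\delta\in(0,1)$, and let $\varepsilon\in(0,\Delta]$ satisfy
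\begin{equation}\label{eq:floor}
\varepsilon\ \ge\ C\,\frac{\kappa\eta}{\sqrt\gamma}\,\log^2\Big(\frac2\gamma\Big)\log\Big(2+\frac{\sigma^2}{\alpha\varepsilon}\Big).
\end{equation}
Then the protocol outputs at most $\lfloor1/\gamma\rfloor$ models, and with probability at least $1-\delta$ one of them satisfies $f(w)-f(w^*)\le\varepsilon$. With $J=\lceil\log_2(2\Delta/\varepsilon)\rceil$, the number of rounds is at most
\[
T=O\Big(\frac{\sqrt\kappa}{\gamma}\Big(J+\frac{\sigma^2}{\alpha\varepsilon}\Big)\log(2\kappa J)\log\frac2\delta\Big).
\]
\end{theorem}

Since $\log^2(2/\gamma)/\sqrt\gamma=O(1/\gamma^2)$, a constant multiple of the floor in \eqref{eq:old} always satisfies \eqref{eq:floor}.

The two layers are analyzed separately. Let $\gamma_0=|\calH|/m\ge\gamma$. We say that a learner runs in a \emph{reliable environment} if the following two conditions hold.
\begin{itemize}
\item[(E1)] Every value request $w$ is answered within $\bar\eta$ of $f(w)$.
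\item[(E2)] Independently of the past, each sample request $M$ is \emph{honestly answered} with probability $\gamma_0$. The answer is then $Mf_i$ for a fresh honest sample $i$.
\end{itemize}
All other aspects of the answers are chosen by an adaptive adversary. The first lemma shows that the outer layer provides such an environment to one copy of the learner.

\begin{lemma}\label{lem:groups}
A run never has more than $q$ groups. Suppose that every honest report is within $\eta$ of the true loss. If the learner outputs a model in a set $S\subseteq\bbR^d$ with probability at least $7/8$ in every reliable environment, then some output of the run lies in $S$ with probability at least $3/4$.
\end{lemma}

\begin{proof}
When a group $A$ is cut, the far part has at least $\gamma m$ members because $R\le W$. It has at most $|A|/2$ members because $R\ge0$. The near part is thus at least as large as the far part. Hence all groups have at least $\gamma m$ members, so there are at most $q$ groups and at most $q-1$ cuts in the run.

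We next bound the probability that some cut separates $\calH$. Consider a cut of a group containing $\calH$, say on the upper side, and condition on everything before $R$ is drawn. Put $x=\min_{j\in\calH}y_j-y$, and extend $Q$ by $0$ to the left of $[0,W]$ and by $1$ to the right. All of $\calH$ goes to the far part with probability $Q(x)$. Honest reports differ by at most $2\eta$, so $\calH$ is separated only if $x\le R<x+2\eta$. The function $\ln(Q+\gamma)$ is $1/(32\ell\eta)$-Lipschitz. The probability of separation is therefore at most
\[
Q(x+2\eta)-Q(x)\le\big(e^{1/(16\ell)}-1\big)\big(Q(x)+\gamma\big)\le\frac{Q(x)+\gamma}{8\ell}.
\]
Sum this over all cuts of groups containing $\calH$ and take expectations. The terms $\gamma$ contribute at most $q\gamma\le1$. The terms $Q(x)$ contribute the expected number of times that $\calH$ goes to a far part. Each such event at least halves the size of its group, so it happens at most $\log_2(1/\gamma)$ times. Thus $\calH$ is separated with probability at most $(1+\log_2(1/\gamma))/(8\ell)=1/8$.

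Follow the copy of the learner whose group contains $\calH$. When it receives a value $y$, some honest report is at most $y+W$ and some honest report is at least $y-W$. Hence $|y-f(w)|\le W+\eta$, which is (E1). Step 1 gives (E2). If $\calH$ is separated, we continue this copy, for the analysis only, with exact values and with sample answers generated as in (E2). The resulting environment is reliable, so its output lies in $S$ with probability at least $7/8$. Unless $\calH$ is separated, that output is also an output of the run.
\end{proof}

The next lemma bounds the curvature error independently of the dimension of the subspace.

\begin{lemma}\label{lem:residual}
Fix $V_r$ and a $\beta$-smooth function $h$. Over the choice of the random basis of $V_r$, we have $\E\|M_{r+1}h\|^2\le2\beta^2\rho_r^2$.
\end{lemma}

\begin{proof}
Write $k=k_r$ and $\rho=\rho_r$, and let
\[
\phi(u)=\langle\nabla h(x),u\rangle-\frac{h(x+\rho u)-h(x-\rho u)}{2\rho}.
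\]
Then $M_{r+1}h=\sum_a\phi(u_a)u_a$. The function $\phi$ is odd, and for $\|u\|\le1$,
\[
\|\nabla\phi(u)\|=\Big\|\nabla h(x)-\frac{\nabla h(x+\rho u)+\nabla h(x-\rho u)}2\Big\|\le\beta\rho .
\]
In particular $|\phi|\le\beta\rho$ on the unit ball, which settles the case $k\le1$. For $k\ge2$, each $u_a$ is uniform on the unit sphere of $V_r$. The Poincar\'e inequality on this sphere states that $\operatorname{Var}\phi\le\E\|\nabla\phi\|^2/(k-1)$. As $\phi$ has mean zero, $\E\sum_a\phi(u_a)^2\le k\beta^2\rho^2/(k-1)\le2\beta^2\rho^2$.
\end{proof}

\begin{lemma}\label{lem:gradient}
Algorithm~\ref{alg:est} always issues $O((1+\sigma^2/\nu^2)/\gamma)$ requests. Assume (A1), (A2), a reliable environment, and
\begin{equation}\label{eq:nu}
\nu^2\ge1080\,(L+1)\,\beta\bar\eta/\sqrt\gamma .
\end{equation}
Then, conditionally on the past, the $\Lambda$-fold boosted estimate is within $\nu$ of $\nabla f(x)$ with probability at least $1-e^{-\Lambda/8}$.
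\end{lemma}

\begin{proof}
Since $k_r\le n_r$, the number of requests is at most $3\sum_rn_r\le12\cdot2^L/\gamma$, and $2^L\le\max\{4,360\sigma^2/\nu^2\}$.

Put $\Theta=\beta\bar\eta/\sqrt\gamma$, so that $\beta^2\rho_r^2=2^{L-r}\Theta$. The subspaces are nested, so $P_r-P_{r+1}=(I-P_{r+1})P_r$. Together with $G_rf\in V_r$, this gives
\begin{equation}\label{eq:decomp}
\nabla f(x)-\hat g=(I-P_0)\nabla f(x)+\sum_{r=0}^L\Big[(I-P_{r+1})M_{r+1}f+(P_r-P_{r+1})(G_rf-\hat g_r)\Big].
\end{equation}
The $r$-th bracket lies in the range of $P_r-P_{r+1}$. The first term and the $L+1$ brackets are therefore mutually orthogonal. We bound the three kinds of error in turn.

\textbf{Sampling error:} Let $B\sim\mathrm{Bin}(n_0,\gamma_0)$ count the honest answers at level $0$. Then $\Pr\{B=0\}\le e^{-\gamma n_0}\le e^{-4}$. Given a value $B\ge1$, the average of the honest answers lies in $V_0$ and has mean squared distance at most $\sigma^2/B$ from $\nabla f(x)$. Using $\E[1/(B+1)]\le1/(\gamma_0n_0)$, we get
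\[
\E\big[\mathbf 1_{B\ge1}\|(I-P_0)\nabla f(x)\|^2\big]\le\E\frac{2\sigma^2}{B+1}\le\frac{2\sigma^2}{2^L}\le\frac{\nu^2}{90}.
\]

\textbf{Validation error:} By (E1), each of the $k_r$ coordinates of $G_rf-\hat g_r$ has absolute value at most $\bar\eta/\rho_r$. As $k_r\le2^{L-r+1}/\gamma$,
\[
\|G_rf-\hat g_r\|^2\le k_r\bar\eta^2/\rho_r^2\le2\Theta .
\]

\textbf{Curvature error:} Let $r<L$, and condition on the history up to the end of level $r$, which fixes $M_{r+1}$. Honest answers at level $r+1$ lie in $V_r$, so the projection leaves them unchanged. Let $Y$ be their sum divided by $\gamma_0n_{r+1}$. Then $Y\in V_{r+1}$, whatever the other answers are. By (E2) and linearity, $Y$ is an average of $n_{r+1}$ i.i.d.\ vectors with mean $M_{r+1}f$ and second moment $\E_i\|M_{r+1}f_i\|^2/\gamma_0$. Hence, conditionally,
\[
\E\|(I-P_{r+1})M_{r+1}f\|^2\le\E\|Y-M_{r+1}f\|^2\le\frac{\E_i\|M_{r+1}f_i\|^2}{\gamma n_{r+1}} .
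\]
Now average over the basis of $V_r$, applying Lemma~\ref{lem:residual} to each $f_i$. This yields
\[
\E\|(I-P_{r+1})M_{r+1}f\|^2\le\frac{2\cdot2^{L-r}\Theta}{2^{L-r-1}}=4\Theta .
\]
For $r=L$, Lemma~\ref{lem:residual} applied to $f$ gives $\E\|M_{L+1}f\|^2\le2\Theta$, so the same bound holds.

Each bracket in \eqref{eq:decomp} thus has second moment at most $2(4\Theta+2\Theta)=12\Theta$. By orthogonality and \eqref{eq:nu},
\[
\E\big[\mathbf 1_{B\ge1}\|\nabla f(x)-\hat g\|^2\big]\le\frac{\nu^2}{90}+12(L+1)\Theta\le\frac{\nu^2}{45}.
\]
Markov's inequality gives $\Pr\{\|\nabla f(x)-\hat g\|>\nu/3\}\le1/5+e^{-4}<1/4$.

This holds for each repetition conditionally on the earlier ones. By the Azuma--Hoeffding inequality, more than half of the $\Lambda$ estimates are within $\nu/3$ of $\nabla f(x)$, except with probability $e^{-\Lambda/8}$. In that case each of these estimates qualifies for selection. Any qualifying estimate is within $2\nu/3$ of one of them, and so within $\nu$ of $\nabla f(x)$.
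\end{proof}

\begin{lemma}\label{lem:learner}
Algorithm~\ref{alg:learner} always issues $O\big(K\Lambda\gamma^{-1}(J+\sigma^2/(\alpha\varepsilon))\big)$ requests. Under the assumptions of Theorem~\ref{thm:main}, in a reliable environment, its output satisfies $f(w_J)-f(w^*)\le\varepsilon/2$ with probability at least $7/8$.
\end{lemma}

\begin{proof}
For $s<J$ we have $\Delta_s>\varepsilon/2$, so $\sum_{s<J}1/\Delta_s\le4/\varepsilon$. The count of requests now follows from Lemma~\ref{lem:gradient}. Also $\nu_s^2>\alpha\varepsilon/1152$, so every call of Algorithm~\ref{alg:est} has $L=O(\log(2+\sigma^2/(\alpha\varepsilon)))$. Since $\bar\eta\le24\ell^2\eta$, condition \eqref{eq:floor} with $C$ large implies \eqref{eq:nu} in every stage. All $KJ$ boosted estimates therefore meet their target accuracy, except with probability $KJe^{-\Lambda/8}\le1/8$. Assume that they do.

We use Proposition 2 of \citet{schmidt}, with no non-smooth term. It states that, for convex $\beta$-smooth $f$ and arbitrary errors $e_t=g_t-\nabla f(z_{t-1})$, the inner loop of Algorithm~\ref{alg:learner} satisfies
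\[
f(x_K)-f(w^*)\le\frac{2\beta}{(K+1)^2}\Big(\|x_0-w^*\|+\frac2\beta\sum_{t=1}^Kt\|e_t\|\Big)^2 .
\]
Suppose that $f(w_s)-f(w^*)\le\Delta_s$. Then $\|w_s-w^*\|^2\le2\Delta_s/\alpha$ by (A3), and
\[
f(w_{s+1})-f(w^*)\le\frac{8\kappa\Delta_s}{(K+1)^2}+\frac{4K^2\nu_s^2}{\beta}\le\frac{\Delta_s}4+\frac{\Delta_s}4 .
\]
By induction, $f(w_J)-f(w^*)\le2^{-J}\Delta\le\varepsilon/2$.
\end{proof}

We can now combine the two layers.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Every round answers one request of each unfinished copy. Step 4 adds at most $q\lceil\log_4(2/\delta)\rceil$ rounds. Lemma~\ref{lem:learner} therefore gives the bound on $T$. Each model selected in Step 4 removes at least $\gamma m$ clients, so the list has at most $q$ models.

There are at most $mT$ honest reports. By the Azuma--Hoeffding inequality, each errs by more than $\eta$ with probability at most $e^{-b(2p-1)^2/2}\le\delta/(2mT)$. Consider the modified process in which every such report is replaced by the true loss. It agrees with the real process except with probability $\delta/2$.

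In the modified process, Lemmas~\ref{lem:groups} and~\ref{lem:learner} apply to each run, conditionally on the earlier runs. Each run thus produces a candidate of excess loss at most $\varepsilon/2$ with probability at least $3/4$. Hence the best candidate $w^\circ$ has excess loss at most $\varepsilon/2$, except with probability $\delta/2$.

Every honest client approves $w^\circ$, so Step 4 cannot end before some honest client is removed. The list therefore contains a model $w$ approved by an honest client. For this model, $f(w)\le f(w^\circ)+4\eta$. Finally, $4\eta\le\varepsilon/2$ by \eqref{eq:floor}.
\end{proof}

Lemmas~\ref{lem:groups}--\ref{lem:gradient} do not use convexity, which gives the following extension.

\begin{corollary}\label{cor:nonconvex}
Assume only (A1), (A2), $p>1/2$ and $f(w_0)-\inf f\le\Delta$. Suppose that $\varepsilon\ge C\beta\eta\gamma^{-1/2}\log^2(2/\gamma)\log(2+\sigma^2/\varepsilon)$. Then in $\widetilde O\big(\gamma^{-1}(1+\beta\Delta/\varepsilon)(1+\sigma^2/\varepsilon)\big)$ rounds the server can output at most $\lfloor1/\gamma\rfloor$ models such that, with probability at least $2/3$, one of them satisfies $\|\nabla f(w)\|^2\le\varepsilon$.
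\end{corollary}

\begin{proof}
Let $\nu=\sqrt\varepsilon/4$, $K=\lceil\beta\Delta/\nu^2\rceil+1$ and $\Lambda=\lceil8\ln(8K)\rceil$. The learner starts at $x=w_0$ and repeats the following at most $K$ times. It computes a boosted estimate $g$ at $x$, outputs $x$ if $\|g\|\le3\nu$, and otherwise moves to $x-g/\beta$. In a reliable environment, all estimates are $\nu$-accurate with probability at least $7/8$, by Lemma~\ref{lem:gradient}. Each move then decreases $f$ by at least $(\|g\|^2/2-\nu\|g\|)/\beta\ge\nu^2/\beta$. So the learner stops in time, at a point with $\|\nabla f(x)\|\le4\nu$. Perform one run with $\delta=1/6$ in Step 2 and apply Lemma~\ref{lem:groups}. Inaccurate reports cost probability at most $1/12$, as in the previous proof.
\end{proof}

\section{Lower Bound}\label{sec:lower}

We now show that the floor in Theorem~\ref{thm:main} cannot be improved by more than logarithmic factors when $\sigma$ is large. An \emph{$N$-query protocol} is any randomized procedure that sees the data claimed by all clients, obtains validation answers at no more than $N$ distinct adaptively chosen models, and outputs at most $N$ models. Its computation and communication are unrestricted. The protocol of Section~\ref{sec:alg} is of this kind, with $N=qT$.

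\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $\gamma\le1/2$, $\kappa\ge12$, $\eta>0$, $N\ge1$, and
\[
\sigma^2\ge2\kappa^2\beta\eta\,\gamma^{-3/2}\sqrt{\ln(16N)} .
\]
For some $d=O(\kappa^2\gamma^{-2}\ln(16N))$ and all large enough $m$, there is a random instance in which the honest data are i.i.d., every sample loss is $\alpha$-strongly convex and $\beta$-smooth, (A2) holds, and the oracles are $(\eta,1)$-accurate. On this instance, for every $N$-query protocol, with probability at least $2/3$ all output models satisfy
\[
f(w)-f(w^*)\ge\frac{c\,\kappa\eta}{\sqrt{\gamma\ln(16N)}} .
\]
\end{theorem}

The honest distribution will hide a sparse vector $\theta$. A protocol could look for $\theta$ by querying far from the origin or by querying single coordinates. A cutoff defeats the first strategy. A second component of each sample defeats the other, by cancelling the signal of large coordinates on average.

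Fix a twice continuously differentiable radial function $\Phi_1:\bbR^d\to[0,1]$ that equals $1$ for $\|w\|\le2$ and $0$ for $\|w\|\ge3$. It can be chosen with $\|\nabla\Phi_1\|,\|\nabla^2\Phi_1\|\le C_0$ for an absolute constant $C_0\ge1$. Let $c_1=1/(80C_0)$ and $u=\ln(16N)$. Let $s$ be the least odd integer with $s\ge\kappa^2qu$, so that $s\le2\kappa^2qu$. Set
\[
d=sq,\qquad \rho^2=\frac{s\eta}{\beta}\sqrt{\frac qu},\qquad G=c_1\beta\rho,\qquad \lambda=\frac{2\kappa\rho}{\sqrt s},\qquad \Phi(w)=\Phi_1(w/\rho).
\]
Let $\mu=\E|S|$, where $S$ is a sum of $s$ independent uniform signs. H\"older's inequality gives $\mu\ge(\E S^2)^{3/2}/(\E S^4)^{1/2}\ge\sqrt{s/3}$.

A data point is a pair $z=(v,\xi)$ in $Z=\{\pm e_1,\dots,\pm e_d\}\times\{\pm1\}^d$. Its loss is $f_z=F_0+\Phi\psi_z$, where
\[
F_0(w)=\alpha\|w\|^2+\frac\beta4(\|w\|-\rho)_+^2,\qquad
\psi_z(w)=G\Big(\langle v,w\rangle-\frac1\mu\sum_{a=1}^d\xi_a\Big(w_a-\lambda\sin\frac{w_a}\lambda\Big)\Big).
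\]

\begin{lemma}\label{lem:valid}
Each $f_z$ is $\alpha$-strongly convex and $\beta$-smooth, and $\|\nabla f_z-\nabla F_0\|\le\sigma$ everywhere. In particular, (A2) holds for any honest data from $Z$.
\end{lemma}

\begin{proof}
We have $\psi_z(0)=0$, $\|\nabla\psi_z(0)\|=G$ and $\|\nabla^2\psi_z\|\le G/(\mu\lambda)\le c_1\alpha$. For $\|w\|\le3\rho$, it follows that $\|\nabla\psi_z\|\le4G$ and $|\psi_z|\le12G\rho$. The Hessian of $\Phi\psi_z$ thus has norm at most $\alpha$ for $\|w\|\le2\rho$, and at most $\alpha+20C_0G/\rho=\alpha+\beta/4$ everywhere.

Off the sphere $\|w\|=\rho$, the eigenvalues of $\nabla^2F_0$ lie in $[2\alpha,2\alpha+\beta/2]$. They are at least $2\alpha+\beta/4$ for $\|w\|\ge2\rho$. The eigenvalues of $\nabla^2f_z$ therefore lie in $[\alpha,3\alpha+3\beta/4]\subseteq[\alpha,\beta]$ off that sphere. As $\nabla f_z$ is continuous, this proves the first claim. Finally, $\|\nabla(\Phi\psi_z)\|\le16C_0G\le\beta\rho$, and $\beta^2\rho^2\le2\kappa^2\beta\eta q^{3/2}\sqrt u\le\sigma^2$.
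\end{proof}

Divide the coordinates into $s$ blocks of size $q$. Draw $\theta\in\{0,\pm1\}^d$ with exactly one nonzero entry per block, whose position and sign are uniform and independent across blocks. Define
\[
Z_\theta=\{(v,\xi):\langle\theta,v\rangle=1,\ \langle\theta,\xi\rangle>0\},\qquad
\calD_\theta=\tfrac78\,\mathrm{Unif}(Z)+\tfrac18\,\mathrm{Unif}(Z_\theta).
\]
Since $s$ is odd, $|Z_\theta|=|Z|/(4q)$. Under $\mathrm{Unif}(Z)$, both $v$ and $\xi$ have mean zero. Under $\mathrm{Unif}(Z_\theta)$, symmetry gives $\E v=\theta/s$ and $\E\xi=\mu\theta/s$. The population loss is therefore
\begin{equation}\label{eq:pop}
F_\theta(w)=\E_{z\sim\calD_\theta}f_z(w)=F_0(w)+\frac G{8s}\Phi(w)X_\theta(w),\qquad X_\theta(w)=\sum_{a=1}^d\theta_a\lambda\sin\frac{w_a}\lambda .
\end{equation}

\begin{lemma}\label{lem:hidden}
Let $\Gamma=G^2/(1024s\alpha)=c_1^2\kappa\eta\sqrt{q/u}/1024$. Then $\min F_\theta\le-\Gamma$ for every $\theta$. For any fixed $w$, each of the following holds with probability at least $1-1/(8N)$ over $\theta$:
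\[
\text{(i) }\ |F_\theta(w)-F_0(w)|\le\eta/2,\qquad\qquad\text{(ii) }\ F_\theta(w)\ge-\Gamma/4 .
\]
\end{lemma}

\begin{proof}
Let $t=G/(32s\alpha)=c_1\kappa\rho/(32s)$. Then $t\le\lambda$ and $\|t\theta\|=t\sqrt s\le\rho$. Since $\sin x\ge x/2$ on $[0,1]$, we get $F_\theta(-t\theta)\le\alpha st^2-Gt/16=-\Gamma$.

For fixed $w$, the variable $X_\theta(w)$ is a sum of $s$ independent centered terms, one for each block. Each term is bounded in absolute value by $\lambda$, and also by the norm of $w$ on its block. The total variance is at most $\|w\|^2/q$.

Claim (i) is trivial for $\|w\|\ge3\rho$. For $\|w\|<3\rho$, Bernstein's inequality shows that, except with probability $2e^{-u}=1/(8N)$,
\[
|X_\theta(w)|\le3\rho\sqrt{2u/q}+\tfrac23\lambda u\le6\rho\sqrt{u/q}.
\]
The last step uses $s\ge\kappa^2qu$. By \eqref{eq:pop}, $|F_\theta(w)-F_0(w)|\le(G\rho/s)\sqrt{u/q}=c_1\eta\le\eta/2$.

For (ii), Hoeffding's inequality gives $|X_\theta(w)|\le\sqrt{2u}\,\|w\|$, except with probability $2e^{-u}$. Then
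\[
F_\theta(w)\ge\alpha\|w\|^2-\frac{G\sqrt{2u}}{8s}\|w\|\ge-\frac{uG^2}{128s^2\alpha}=-\frac{8u}s\,\Gamma\ge-\frac\Gamma4 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Give each client $j$ one point $z_j$, drawn uniformly from $Z$, independently of $\theta$ and of the other points. Since $q\ge2$, we have $|Z|\calD_\theta(z)\le7/8+q/2\le15q/16$. Mark each client $j$ independently with probability $16|Z|\calD_\theta(z_j)/(15q)$. Given $\theta$, each client is marked with probability $16/(15q)>\gamma$. Given $\theta$ and the marks, the points of the marked clients are i.i.d.\ from $\calD_\theta$.

Let $\calH$ consist of the first $\lceil\gamma m\rceil$ marked clients. If too few are marked, choose $\calH$ arbitrarily and redraw its data from $\calD_\theta$. Every oracle returns $F_0(w)$ if $|f(w)-F_0(w)|\le\eta$, and returns $f(w)$ otherwise. The Byzantine clients follow the protocol with their own points and this oracle. By Lemma~\ref{lem:valid}, the instance has all the stated properties.

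The set $Z$ is finite and each $\Phi\psi_z$ is bounded. By the law of large numbers, for large $m$ the following event has probability at least $11/12$: enough clients are marked, and
\begin{equation}\label{eq:emp}
\sup_w|f(w)-F_\theta(w)|\le\min\{\eta/2,\Gamma/8\}.
\end{equation}

Consider the \emph{reference execution}, in which the protocol sees the original points $z_1,\dots,z_m$ and every query is answered by $F_0$. Its queries and outputs are independent of $\theta$. By Lemma~\ref{lem:hidden} and a union bound, with probability at least $3/4$ all its queries satisfy (i) and all its outputs satisfy (ii).

Both events hold with probability at least $2/3$. In that case $|f-F_0|\le\eta$ at every reference query, so by induction the real execution equals the reference execution. By \eqref{eq:emp} and Lemma~\ref{lem:hidden}, every output $w$ then satisfies
\[
f(w)-f(w^*)\ge F_\theta(w)-\min F_\theta-\Gamma/4\ge\Gamma/2 .
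\]
The theorem follows because $q\ge1/(2\gamma)$.
\end{proof}

On this instance $\|\nabla f(w)\|^2\ge2\alpha(f(w)-f(w^*))$. The floor in Corollary~\ref{cor:nonconvex} is therefore optimal in the same sense.

\section{Conclusion}\label{sec:concl}

With smooth sample losses, gradient noise affects the running time of list-decodable federated learning but has almost no effect on the attainable accuracy. A list of $\lfloor1/\gamma\rfloor$ models reaches excess loss $\widetilde O(\kappa\eta/\sqrt\gamma)$. For large noise, polynomially many validation queries cannot do substantially better.

Three questions remain open. The logarithmic factors in Theorems~\ref{thm:main} and~\ref{thm:lower} do not match. Our lower bound does not cover $\sigma$ below its stated threshold, where smaller floors are not excluded. Finally, we make no optimality claim for the number of rounds, and the factor $\sqrt\kappa$ multiplying $\sigma^2/(\alpha\gamma\varepsilon)$ may be avoidable.

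\begin{thebibliography}{99}\small

\bibitem[Balcan et al.(2008)]{balcan}
M.-F. Balcan, A. Blum, and S. Vempala. A discriminative framework for clustering via similarity functions. \emph{STOC}, 2008.

\bibitem[Bartal(1996)]{bartal}
Y. Bartal. Probabilistic approximation of metric spaces and its algorithmic applications. \emph{FOCS}, 1996.

\bibitem[Cao et al.(2021)]{fltrust}
X. Cao, M. Fang, J. Liu, and N. Z. Gong. FLTrust: Byzantine-robust federated learning via trust bootstrapping. \emph{NDSS}, 2021.

\bibitem[Charikar et al.(2017)]{csv}
M. Charikar, J. Steinhardt, and G. Valiant. Learning from untrusted data. \emph{STOC}, 2017.

\bibitem[Diakonikolas et al.(2018)]{dks}
I. Diakonikolas, D. Kane, and A. Stewart. List-decodable robust mean estimation and learning mixtures of spherical Gaussians. \emph{STOC}, 2018.

\bibitem[Diakonikolas et al.(2021)]{pca}
I. Diakonikolas, D. Kane, D. Kongsgaard, J. Li, and K. Tian. List-decodable mean estimation in nearly-PCA time. \emph{NeurIPS}, 2021.

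\bibitem[Feng and Wang(2022)]{feng}
Y. Feng and T. Wang. Stochastic zeroth order gradient and Hessian estimators: Variance reduction and refined bias bounds. arXiv:2205.14737, 2022.

\bibitem[Giles(2008)]{giles}
M. B. Giles. Multilevel Monte Carlo path simulation. \emph{Operations Research}, 56(3), 2008.

\bibitem[Karimireddy et al.(2022)]{karimireddy}
S. P. Karimireddy, L. He, and M. Jaggi. Byzantine-robust learning on heterogeneous datasets via bucketing. \emph{ICLR}, 2022.

\bibitem[Kozak et al.(2021)]{kozak}
D. Kozak, C. Molinari, L. Rosasco, L. Tenorio, and S. Villa. Zeroth order optimization with orthogonal random directions. arXiv:2107.03941, 2021.

\bibitem[Liu et al.(2025)]{lidfl}
H. Liu, L. Shan, H. Bao, R. You, Y. Yi, and J. Lv. LiD-FL: Towards list-decodable federated learning. \emph{AAAI}, 2025. arXiv:2408.04963.

\bibitem[W.~Liu et al.(2023)]{semiverified}
W. Liu, T. Huang, P. Zhang, Z. Ke, M. Min, and P. Zhao. High dimensional distributed gradient descent with arbitrary number of Byzantine attackers. arXiv:2307.13352, 2023.

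\bibitem[Molodtsov et al.(2025)]{bant}
G. Molodtsov, D. Medyakov, S. Skorik, N. Khachaturov, S. Tigranyan, V. Aletov, A. Avetisyan, M. Tak\'a\v{c}, and A. Beznosikov. Bant: Byzantine antidote via trial function and trust scores. arXiv:2505.07614, 2025.

\bibitem[Nemirovski and Yudin(1983)]{ny}
A. Nemirovski and D. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.

\bibitem[Risteski and Li(2016)]{risteski}
A. Risteski and Y. Li. Algorithms and matching lower bounds for approximately-convex optimization. \emph{NeurIPS}, 2016.

\bibitem[Schmidt et al.(2011)]{schmidt}
M. Schmidt, N. Le Roux, and F. Bach. Convergence rates of inexact proximal-gradient methods for convex optimization. \emph{NeurIPS}, 2011. arXiv:1109.2415.

\bibitem[Shi et al.(2025)]{shi}
Q. Shi, J. Peng, K. Yuan, X. Wang, and Q. Ling. Optimal complexity in Byzantine-robust distributed stochastic optimization with data heterogeneity. arXiv:2503.16337, 2025.

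\bibitem[Singer and Vondr\'ak(2015)]{singer}
Y. Singer and J. Vondr\'ak. Information-theoretic lower bounds for convex optimization with erroneous oracles. \emph{NeurIPS}, 2015.

\bibitem[Xie et al.(2019)]{zeno}
C. Xie, S. Koyejo, and I. Gupta. Zeno: Distributed stochastic gradient descent with suspicion-based fault-tolerance. \emph{ICML}, 2019.

\end{thebibliography}
\end{document}
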